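# FRAMES AND NOISE IN DETERMINISTIC CONVEX OPTIMIZATION: A SHARP THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much noise a deterministic derivative-free method can step over. The objective differs by at most $\Delta$ from an unknown convex 1-Lipschitz function on the unit ball of $\mathbb R^n$, and an $\epsilon$-minimizer of that function is sought. For $n^{-O(1)}\le\epsilon\le 1/10$, polynomially many evaluations suffice if and only if
$$\Delta=O\big(\max\{\epsilon^3\log n/n,\ \epsilon\log^2 n/n^2\}\big).$$
Up to logarithms, the admissible ratio $\Delta/\epsilon$ is the square of the one known for randomized methods. When $\epsilon\le c$ and $\Delta\le\max\{c\epsilon/n,\epsilon^5\}$, with $c$ an absolute constant, the optimal number of evaluations is $\exp\Theta(n\min\{\Delta/\epsilon^3,\sqrt{\Delta/\epsilon}\})$ up to factors polynomial in $n/\epsilon$. Noise which decays towards the minimizers is also treated. On any convex body, frames aligned with the constraints tolerate errors of $1/(160n^2)$ times the optimality gap, at a cost polynomial in $n$ and in the number of digits required. This level is optimal within a factor $O(\log^2 n)$. All bounds count function evaluations only.

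**Key words.** derivative-free optimization, frame-based methods, implicit filtering, approximately convex functions, oracle complexity

**AMS subject classifications.** 90C56, 90C25, 90C60, 65K05

## 1. Introduction

This paper concerns functions which are convex apart from a small, arbitrary perturbation. Such a function may have a great many local minima. We ask how large the perturbation can be before every deterministic method needs superpolynomially many evaluations to get past them.

Price and Coope [14] gave a convergence theory for methods which sample the objective on frames, and handled linear constraints by aligning the frames with them. In closing they pointed out the kinship between these methods and implicit filtering [6], and cited evidence that frames can carry an algorithm over spurious local minima. Their theory is asymptotic and does not measure this ability. Here it is measured for the problem
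$$\min_{x\in\Omega} g(x),\qquad\text{given only values of } f,\text{ where } |f-g|\le\Delta \text{ on }\Omega. \tag{1.1}$$
The convex body $\Omega\subset\mathbb R^n$ is known. The function $g$ is convex, possibly nonsmooth, with least value $g^*$. The error $f-g$ is a fixed function, so repeated evaluation does not reduce it. A point $x\in\Omega$ with $g(x)\le g^*+\epsilon$ is called an $\epsilon$-minimizer.

For randomized methods this problem is well understood. Belloni, Liang, Narayanan, and Rakhlin [4] showed that simulated annealing tolerates $\Delta$ of order $\epsilon/n$. Singer and Vondrák [17] gave lower bounds. For 1-Lipschitz functions on a ball, Risteski and Li [16] located the threshold for polynomial cost at
$$\Delta\approx\epsilon\max\{\epsilon/\sqrt n,\ 1/n\}, \tag{1.2}$$
up to logarithmic factors. More recent work on admissible noise, including smooth classes, can be found in [10, 13].

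Implicit filtering and most frame-based methods are deterministic. Deterministic convex minimization from function values goes back to the pyramid construction of Nemirovski and Yudin [12], which was developed further by Protasov [15] and by Agarwal et al. [1]. Determinism is known to be exponentially expensive for computing volumes [3] and for finding approximate stationary points of nonconvex Lipschitz functions [5, 9]. We know of no earlier result which identifies the deterministic threshold for (1.1) or separates it from (1.2).

Let $N(n,\Delta,\epsilon)$ be the least worst-case number of evaluations with which a deterministic method finds an $\epsilon$-minimizer when $\Omega$ is the unit ball and $g$ is 1-Lipschitz. This number is governed by
$$E=n\min\big\{\Delta/\epsilon^3,\ \sqrt{\Delta/\epsilon}\big\}. \tag{1.3}$$
It is shown that $N\ge e^{cE}-2$ whenever $\Delta\le\epsilon\le1/10$. It is also shown that $N\le(n/\epsilon)^Ce^{CE}$ whenever $\epsilon\le c$ and $\Delta\le\max\{c\epsilon/n,\epsilon^5\}$. Here and below $c$ and $C$ denote positive absolute constants. For $n^{-O(1)}\le\epsilon\le1/10$, our bounds fix the deterministic threshold up to a constant factor. Logarithms aside, it is obtained by squaring the maximum in (1.2). For example, if $\epsilon=n^{-1/6}$ and $\Delta=cn^{-5/6}$, then a randomized method needs only polynomially many evaluations by [16], whereas the best deterministic method needs $\exp\Theta(n^{2/3})$.

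The upper bounds turn the frames of [14] upside down. A frame with no markedly lower point says little about a nonsmooth convex function. A frame with no markedly *higher* point bounds the function from below on a whole region. Our algorithms therefore climb until they meet such a frame. Climbing in order to exclude a region is the idea behind the pyramids of [12]. What is new is the design of frames which amplify the noise as little as possible. For the sharpest bound, convex localization sets are given up. The current point is represented as the mean of a measure on the surviving candidates, and each frame point is a small reweighting of that measure.

Section 2 defines the frames, and section 3 gives the template shared by the algorithms. The lower bound and the matching upper bounds are proved in section 4. Section 5 uses aligned frames to treat noise which decays towards the minimizers, as is usually assumed in implicit filtering. Section 6 states what remains open.

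## 2. Quasi-maximal frames

Throughout, $n\ge3$, $\|\cdot\|$ is the Euclidean norm, $B$ is the closed unit ball, and logarithms are natural.

A *frame* about $x\in\Omega$ is a finite set $\Phi\subset\Omega$. In contrast to [14], $x$ need not lie in the convex hull of $\Phi$. Given tolerances $\sigma(u)$, the frame is *quasi-maximal* if
$$f(u)\le f(x)+\sigma(u)\qquad\forall u\in\Phi.$$
For $\tau>0$, the *$\tau$-shadow* of the frame is the set of $y\in\Omega$ such that $x+\tau(x-y)\in\operatorname{conv}\Phi$.

**Lemma 2.1.** *Let $G$ be convex on $\Omega$, with $G(u)\le G(x)+\sigma$ for all $u\in\Phi$. Then $G(y)\ge G(x)-\sigma/\tau$ for every $y$ in the $\tau$-shadow.*

*Proof.* The point $w=x+\tau(x-y)$ satisfies $G(w)\le G(x)+\sigma$. Since $(1+\tau)x=w+\tau y$, convexity gives $(1+\tau)G(x)\le G(w)+\tau G(y)$. □

We also need positive spanning sets drawn from a prescribed region. The next lemma is a form of the fact that Gaussian polytopes contain large balls; see Gluskin [7]. Probability is used only to prove existence.

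**Lemma 2.2.** *Let $1\le k\le m$, and let $\mathcal A\subset\mathbb R^m$ have standard Gaussian measure at least $1-e^{-8k}$. Then there is a set $\mathcal V\subset\mathcal A\cap5\sqrt m\,B$ with $|\mathcal V|\le7m^2e^{4k}$ and $\sqrt k\,B\subset\operatorname{conv}\mathcal V$.*

*Proof.* Let $a$ be a standard Gaussian vector and $v$ a unit vector. The usual lower bound on the normal tail gives
$$\Pr\big(\langle a,v\rangle\ge2\sqrt k\big)\ge\frac{2\sqrt k}{1+4k}\,\frac{e^{-2k}}{\sqrt{2\pi}}\ge e^{-4k}.$$
Gaussian concentration gives $\Pr(\|a\|>\sqrt m+4\sqrt k)\le e^{-8k}$. Hence, with probability at least $e^{-4k}/2$, the vector $a$ lies in $\mathcal A\cap5\sqrt mB$ and satisfies $\langle a,v\rangle\ge2\sqrt k$.

The unit sphere has a $1/(5\sqrt m)$-net with at most $(1+10\sqrt m)^m<e^{3m^2}$ points. Take $\lceil6m^2e^{4k}\rceil$ independent samples, and let $\mathcal V$ consist of those in $\mathcal A\cap5\sqrt mB$. By the union bound, with positive probability $\max_{a\in\mathcal V}\langle a,v\rangle\ge2\sqrt k$ for every $v$ in the net. For every unit $v$ this maximum is then at least $2\sqrt k-1\ge\sqrt k$. □

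## 3. The algorithm template

The following is assumed from now on.

**Assumption 3.1.** The set $\Omega$ is compact and convex, with nonempty interior. The function $g$ is convex and continuous on $\Omega$, and $\max g-g^*\le R$. The algorithm knows $\Omega$, $R$, the noise bound, and the accuracy $\epsilon\in(0,R]$.

A minimizer of $g$ is denoted by $x^*$. Convexity gives
$$g\le g^*+tR\quad\text{on}\quad x^*+t(\Omega-x^*),\qquad 0\le t\le1. \tag{3.1}$$

Each algorithm has an inner loop, which climbs to a quasi-maximal frame, and an outer loop, which records what that frame has shown. One pass of the outer loop is called a *round*.

**Algorithm Template Q.**

1. Initialize the record.
2. Choose a starting point $z\in\Omega$ from the record. Evaluate $f(z)$ and set $x=z$.
3. Choose a frame $\Phi$ about $x$ and tolerances $\sigma(u)$. Evaluate $f$ on $\Phi$.
4. If $f(u)>f(x)+\sigma(u)$ for some $u\in\Phi$, *move* by setting $x=u$, and go to step 3.
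5. Update the record using Lemma 2.1. Either stop or go to step 2.

All choices are made by fixed rules. The record is a single point in section 4.2, a finite set of candidates in section 4.3, and a convex body in section 5.

## 4. The main complexity results

In this section $\eta=\Delta/\epsilon$, so that $E=n\min\{\eta/\epsilon^2,\sqrt\eta\}$.

### 4.1. The lower bound

The randomized lower bounds [16, 17] conceal a direction nearly orthogonal to the points evaluated. Against a deterministic method the convex function can be built after those points are known, from one affine piece for each of them. This permits much smaller noise. The noise may even be required to vanish at the minimizers.

**Theorem 4.1.** *Let $\Omega=B$ and $0<\Delta\le\epsilon\le1/10$. Suppose a deterministic method finds an $\epsilon$-minimizer with at most $N$ evaluations whenever $g$ is convex and 1-Lipschitz, $f$ is Lipschitz, and*
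$$|f-g|\le\min\{\Delta,\ \eta(g-g^*)\}. \tag{4.1}$$
*Then $N+2>\exp(2^{-14}E)$.*

*Proof.* Put
$$\theta=2^{-6}\sqrt{E/n},\qquad r=\max\{8\theta,64\epsilon\},\qquad\lambda=16\epsilon/r^2.$$
Then $\theta\le1/64$ and $\theta^2r^2\le\eta\le1$. Define
$$T_s(x)=\lambda\big(2\langle s,x\rangle-\|s\|^2\big),\qquad q(x)=\max_{\|s\|\le r}T_s(x).$$
The maximum is attained at the projection of $x$ onto $rB$. The function $q$ is convex and nonnegative, with Lipschitz constant at most $2\lambda r\le1/2$.

Run the method with $f=g=q$. Let the points $x_i$, at most $N+2$ in number, be the points evaluated, the output, and the origin. Suppose that $N+2\le\exp(2^{-14}E)=\exp(n\theta^2/4)$. For a unit vector $v$, the set $\{w:|\langle w,v\rangle|>\theta\}$ has normalized measure at most $2e^{-n\theta^2/2}$ on the unit sphere [2]. There are fewer than $(N+2)^2/2$ pairs of points, so some unit vector $w$ satisfies
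$$|\langle w,x_j-x_i\rangle|\le\theta\|x_j-x_i\|\qquad\forall i,j. \tag{4.2}$$
In particular, $|\langle w,x_i\rangle|\le\theta\|x_i\|$.

Let $s_i$ be the projection of $x_i$ onto $rB$. Call $i$ *inner* if $\|x_i\|\le r/2$, and set
$$A_i(x)=\begin{cases}T_{s_i}(x)-5\epsilon\langle w,x-x_i\rangle&\text{if $i$ is inner},\\ T_{s_i}(x)&\text{otherwise},\end{cases}\qquad g=\max_iA_i.$$
This $g$ is convex, with Lipschitz constant at most $1/2+5\epsilon\le1$.

First we show that
$$q(x_j)\le g(x_j)\le q(x_j)+\Delta\qquad\forall j. \tag{4.3}$$
The left inequality holds because $A_j(x_j)=q(x_j)$. For the right one, only inner indices $i$ with $x_i\ne x_j$ need checking. Let
$$a=\frac{5\epsilon\theta}{2\lambda}=\frac{5\theta r^2}{32}\le\frac r2,\qquad s=x_i+a\,\frac{x_j-x_i}{\|x_j-x_i\|}.$$
Then $\|s\|\le r$, and (4.2) gives
$$A_i(x_j)\le T_{x_i}(x_j)+2\lambda a\|x_j-x_i\|=T_s(x_j)+\lambda a^2\le q(x_j)+\lambda a^2.$$
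Since $\lambda a^2=\frac{25}{64}\epsilon\theta^2r^2\le\Delta$, this proves (4.3).

Next we show that $g(w)\le-2\epsilon$. If $i$ is inner, then
$$A_i(w)\le\lambda\big(2\theta\|x_i\|-\|x_i\|^2\big)-5\epsilon(1-\theta)\le\lambda\theta^2-5\epsilon(1-\theta)\le-2\epsilon,$$
because $\lambda\theta^2\le\epsilon/4$. Otherwise $\|s_i\|\ge r/2\ge4\theta$, and
$$A_i(w)\le\lambda\|s_i\|\big(2\theta-\|s_i\|\big)\le-\lambda r^2/8=-2\epsilon.$$
Thus $g(x_j)-g^*\ge2\epsilon$ for every $j$.

Finally, let
$$f=\max\big\{\min\{g,q\},\ g-\min\{\Delta,\eta(g-g^*)\}\big\}.$$
This function is Lipschitz and satisfies (4.1). By (4.3) it equals $q$ at every $x_j$. On this $f$ the method repeats its earlier run, and its output is not an $\epsilon$-minimizer of $g$. This is a contradiction. □

### 4.2. Frames of fixed shape

The first term in (1.3) is attained with a single positive spanning set. The inner loop produces an approximate subgradient.

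**Theorem 4.2.** *Let $\epsilon\le1$, $\delta=\epsilon/15$, and $\Delta\le\delta^3/1600$. Then*
$$N(n,\Delta,\epsilon)\le Cn^3\epsilon^{-4}\exp(Cn\Delta/\epsilon^3).$$

*Proof.* Put $k=1600n\Delta/\delta^3\le n$. By increasing $\Delta$ if necessary, assume $k\ge1$. Lemma 2.2, after rescaling, gives a set $\mathcal V\subset B$ of at most $7n^2e^{4k}$ vectors with
$$\kappa B\subset\operatorname{conv}\mathcal V,\qquad\kappa=\tfrac15\sqrt{k/n}=8\sqrt{\Delta/\delta^3}.$$
A round starts from a point $z\in(1-3\delta)B$. It uses the frames $x+h\mathcal V$, where $h=\sqrt{\delta\Delta}\le\delta$. A move is made when it increases
$$F(x)=f(x)-\|x-z\|^2/\delta$$
by more than $\Delta$.

Since $F(x)\ge F(z)$, we have $\|x-z\|^2/\delta\le\|x-z\|+2\Delta$, and so $\|x-z\|\le2\delta$. Hence all frames lie in $B$. Also $F(x)-F(z)\le4\delta$, so a round makes at most $4\delta/\Delta\le6400n/\delta^2$ moves.

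At the end of the round put $s=2(x-z)/\delta$, so that $\|s\|\le4$. Quasi-maximality gives
$$g(x+hv)\le g(x)+h\langle s,v\rangle+4\Delta\qquad\forall v\in\mathcal V.$$
The $(h\kappa/2)$-shadow of the frame is all of $B$. Applying Lemma 2.1 to $g-\langle s,\cdot\rangle$ gives
$$g(y)\ge g(x)+\langle s,y-x\rangle-\frac{8\Delta}{h\kappa}\qquad\forall y\in B.$$
Now $8\Delta/(h\kappa)=\delta$, $g(x)\ge g(z)-2\delta$, and $\langle s,x-z\rangle\le8\delta$. Therefore
$$g(z)-g(y)\le\langle s,z-y\rangle+11\delta\qquad\forall y\in B. \tag{4.4}$$

Perform $K=\lceil16/\delta^2\rceil$ rounds. Take $z_1=0$, and let $z_{j+1}$ be the projection of $z_j-\alpha s_j$ onto $(1-3\delta)B$, where $\alpha=1/(4\sqrt K)$. With $y=(1-3\delta)x^*$,
$$\|z_{j+1}-y\|^2\le\|z_j-y\|^2-2\alpha\langle s_j,z_j-y\rangle+16\alpha^2.$$
Summation gives $\sum_j\langle s_j,z_j-y\rangle\le4\sqrt K\le K\delta$. By (4.4) and convexity, the mean $\bar z$ of $z_1,\dots,z_K$ satisfies
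$$g(\bar z)\le g(y)+12\delta\le g^*+15\delta=g^*+\epsilon.$$
Multiplying the numbers of rounds, frames per round, and points per frame gives the bound. □

### 4.3. Frames adapted to the candidates

The second term in (1.3) is attained on every convex body, with no Lipschitz condition. The algorithm keeps a finite set $Y$ of candidate minimizers and deletes a fixed fraction of them in each round. The survivors may form an arbitrary set, so frames must be built for an arbitrary measure.

The first lemma damps outlying points. Its weights are of the type used in robust estimation of scatter [11].

**Lemma 4.3.** *Let $\pi$ be a probability measure with full support on a finite set $Y$. Let $Y_0\subset Y$ and $\xi:Y\to\mathbb R^m$. Then there are a function $w:Y\to[0,1]$ vanishing off $Y_0$, a map $\varphi:Y\to\mathbb R^m$, and a matrix $M$ such that, with $\Gamma=\int\varphi\varphi^Td\pi$,*
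$$\pi\big(Y_0\cap\{w<1\}\big)\le\tfrac18,\qquad\|\varphi\|^2\le8m,\qquad\Gamma\preceq I,\qquad M\Gamma=M,\qquad M\varphi=\sqrt w\,\xi.$$

*Proof.* Fix $\zeta\in(0,1]$, set $w=0$ off $Y_0$, and write $\Sigma=\zeta I+\int w\,\xi\xi^Td\pi$. Minimize
$$\log\det\Sigma-8m\int_{Y_0}\log w\,d\pi\qquad\text{over } w\in(0,1]^{Y_0}.$$
The first term is at least $m\log\zeta$, and the objective tends to infinity if any $w(y)$ tends to zero. So a minimizer exists.

Put $\ell=\xi^T\Sigma^{-1}\xi$. The first-order conditions say that $w\ell\le8m$ on $Y_0$, with equality where $w<1$. Since $\int w\ell\,d\pi=\operatorname{tr}(I-\zeta\Sigma^{-1})\le m$, the set $Y_0\cap\{w<1\}$ has measure at most $1/8$.

Take $\varphi=\sqrt w\,\Sigma^{-1/2}\xi$ and $M=\Sigma^{1/2}$. Then $\Gamma=I-\zeta\Sigma^{-1}$. Every assertion holds except $M\Gamma=M$, in place of which we have
$$\|M\Gamma-M\|=\zeta\|\Sigma^{-1/2}\|\le\sqrt\zeta.$$
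The triple $(w,\varphi,M)$ stays bounded as $\zeta\to0$. Pass to a limit along a sequence on which the set $\{w<1\}$ is constant. □

Let $\mu$ be the uniform measure on a finite set $Y\subset\mathbb R^n$. For a probability measure $\pi$ with density $\rho>0$ relative to $\mu$, define
$$\chi(\pi)=\int\rho^2d\mu=\int\rho\,d\pi.$$
The Cauchy–Schwarz inequality gives
$$\mu(S)\ge\pi(S)^2/\chi(\pi)\qquad\forall S\subset Y. \tag{4.5}$$
The next lemma supplies a frame whose shadow has $\pi$-measure at least one half, and whose points can be reached with little growth in $\chi$.

**Lemma 4.4.** *Let $m=n+2$, $\log(20m)\le k\le m$, and $0<\tau\le1/(57m)$. Let $x$ be the mean of $\pi$. There is a family of at most $2(7m^2e^{4k})^3$ probability measures $\pi'$, each with full support on $Y$, such that*

(a) *$\chi(\pi')\le(1+\tau)^2\big(1+1152\,\tau^2m^2/k\big)\chi(\pi)$ for each $\pi'$; and*

(b) *the means of these measures form a frame about $x$ whose $\tau$-shadow contains a set $S\subset Y$ with $\pi(S)\ge1/2$.*

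*Proof.* Write $\chi=\chi(\pi)$, and let $\|\cdot\|_\pi$ be the norm of $L^2(\pi)$. Apply Lemma 4.3 with
$$Y_0=\{\rho\le4\chi\},\qquad\xi(y)=\big(y,1,\rho(y)\big)\in\mathbb R^m.$$
Markov's inequality gives $\pi(Y_0)\ge3/4$. Hence $S=\{w=1\}$ satisfies $\pi(S)\ge1/2$.

We first represent most Gaussian vectors by bounded functions. For $a\in\mathbb R^m$ define
$$b=\langle a,\varphi\rangle,\qquad b'=b\,\mathbf 1\{|b|\le17\sqrt{mk}\},\qquad r=\int(b-b')\varphi\,d\pi,$$
and put $\psi_a=\sqrt w\,\big(b'+\langle r,\varphi\rangle\big)$. The term in $r$ repairs the truncation exactly:
$$\int\psi_a\,\xi\,d\pi=M\int\big(b'+\langle r,\varphi\rangle\big)\varphi\,d\pi=M(\Gamma a-r+\Gamma r)=Ma. \tag{4.6}$$
If $a$ is standard Gaussian, then each $b(y)$ is centered normal with variance at most $8m$. The Cauchy–Schwarz inequality and the normal tail bound give
$$\mathbb E\,\big(b(y)-b'(y)\big)^2\le\sqrt6\cdot8m\,e^{-289k/32}\le20m\,e^{-9k}\le e^{-8k}.$$
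By Markov's inequality, $\mathcal A=\{a:\|b-b'\|_\pi\le1\}$ has Gaussian measure at least $1-e^{-8k}$. Let $\mathcal V\subset\mathcal A$ be given by Lemma 2.2. For $a\in\mathcal V$, the bound $\Gamma\preceq I$ yields $\|r\|\le\|b-b'\|_\pi\le1$. Consequently
$$|\psi_a|\le17\sqrt{mk}+\sqrt{8m}\le20\sqrt{mk},\qquad\|\psi_a\|_\pi\le\|a\|+1\le6\sqrt m.$$

For a probability vector $\alpha$ on $\mathcal V$, put $\psi^\alpha=\sqrt{8m/k}\,\sum_a\alpha_a\psi_a$. This function vanishes off $Y_0$, and
$$|\psi^\alpha|\le57m,\qquad\|\psi^\alpha\|_\pi^2\le288m^2/k. \tag{4.7}$$
Let $y\in S$. Then $\varphi(y)\in\sqrt{8m/k}\,\operatorname{conv}\mathcal V$ and $M\varphi(y)=\xi(y)$. By (4.6) there is an $\alpha$ with
$$\int u\,\psi^\alpha(u)\,d\pi(u)=y,\qquad\int\psi^\alpha d\pi=1,\qquad\int\psi^\alpha\rho\,d\pi=\rho(y)\ge0. \tag{4.8}$$

Let $P$ be the polytope of probability vectors $\alpha$ satisfying $\int\psi^\alpha d\pi=1$ and $\int\psi^\alpha\rho\,d\pi\ge0$. A vertex of $P$ has at most three nonzero entries. It is determined by its support and by whether the last inequality is tight. So $P$ has at most $2|\mathcal V|^3$ vertices. For each vertex $\alpha$ define
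$$\pi'=(1+\tau-\tau\psi^\alpha)\,\pi.$$
This measure has total mass one, and it is positive at every point by (4.7). Its mean is $x+\tau(x-v_\alpha)$, where $v_\alpha=\int u\,\psi^\alpha(u)\,d\pi(u)$. By (4.8), every $y\in S$ is a convex combination of the points $v_\alpha$ belonging to vertices. This proves (b).

Finally,
$$\chi(\pi')=(1+\tau)^2\chi-2\tau(1+\tau)\int\psi^\alpha\rho\,d\pi+\tau^2\int(\psi^\alpha)^2\rho\,d\pi.$$
The middle term is nonpositive. Since $\rho\le4\chi$ on $Y_0$, the last term is at most $1152\,\tau^2m^2\chi/k$. This proves (a). □

The inner loop may make many moves, so the growth in (a) must be controlled. The height gained by climbing pays for a larger loss in Lemma 2.1. This allows $\tau$ to decrease harmonically, which makes $\sum\tau^2$ small.

**Theorem 4.5.** *Let Assumption 3.1 hold, and let $|f-g|\le\Delta\le\epsilon/(1000n)$. Then a deterministic method finds an $\epsilon$-minimizer with at most*
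$$(nR/\epsilon)^C\exp\big(Cn\sqrt{\Delta/\epsilon}\big)$$
*evaluations.*

*Proof.* By increasing $\Delta$ if necessary, assume $\eta\ge1/(1000n^2)$. By John's theorem [8], coordinates can be chosen so that $B\subset\Omega\subset nB$. Let $t=\epsilon/(4R)$, and let the initial candidates be a maximal $t$-separated subset of $\Omega$. There are at most $(1+2n/t)^n$ of them. The set in (3.1) contains a ball of radius $t$, so some candidate $y^*$ satisfies $g(y^*)\le g^*+\epsilon/4$.

Put
$$m=n+2,\qquad k=\max\{m\sqrt\eta,\ \log(20m)\},\qquad J=\frac1{4\eta},\qquad\tau_i=\frac2{J+i}.$$
Then $k\le m$ and $\tau_i\le8\eta\le1/(57m)$ for all $i\ge0$.

A round starts from the uniform measure $\pi_0=\mu$ on the current candidates, and $z$ is its mean. After $i$ moves the current point $x$ is the mean of a measure $\pi_i$. Use the frame given by Lemma 4.4 for $\pi_i$ and $\tau_i$, with tolerance $2\Delta$. Its points are convex combinations of candidates and so lie in $\Omega$. When a move is made, $\pi_{i+1}$ is a measure in the family whose mean is the new point. When the frame is quasi-maximal, the set $S$ is deleted from the candidates. Rounds continue until no candidate remains. The output is the starting point with the least value of $f$.

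Suppose a round ends after $i$ moves. Then $g(x)\ge f(z)+2i\Delta-\Delta$, and $g\le g(x)+4\Delta$ on the frame. By Lemma 2.1, every deleted $y$ satisfies
$$g(y)\ge g(x)-2\Delta(J+i)\ge f(z)-\epsilon/2-\Delta.$$
In the round which deletes $y^*$, this gives $f(z)\le g^*+3\epsilon/4+\Delta$. The value of $g$ at the output is therefore at most $g^*+3\epsilon/4+2\Delta\le g^*+\epsilon$.

It remains to count evaluations. The values of $f$ vary by at most $R+2\Delta$, so in any round
$$i\le2JR/\epsilon+1\le Cn^2R/\epsilon.$$
Hence
$$\prod_{j<i}(1+\tau_j)=\frac{(J+i)(J+i+1)}{J(J+1)}\le\Big(\frac{4R}\epsilon\Big)^2,\qquad\sum_{j\ge0}\tau_j^2\le\frac4{J-1}\le32\eta.$$
Now $\chi(\pi_0)=1$ and $m^2\eta\le k^2$. Lemma 4.4(a) therefore gives
$$\chi(\pi_i)\le X:=(4R/\epsilon)^4e^{Ck}.$$
By (4.5), each round deletes at least a fraction $1/(4X)$ of the candidates. So there are at most $4Xn\log(1+2n/t)+1$ rounds. Each round uses at most $Cn^2R/\epsilon$ frames, and each frame has at most $Cm^6e^{12k}$ points. The result follows from $e^k\le20m\,e^{m\sqrt\eta}$. □

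### 4.4. The threshold

The three bounds combine as follows.

**Theorem 4.6.** *Let $\epsilon\le1/2500$ and $0<\Delta\le\max\{\epsilon/(1000n),\epsilon^5\}$. With $E$ as in (1.3),*
$$\exp(2^{-14}E)-2\ \le\ N(n,\Delta,\epsilon)\ \le\ (n/\epsilon)^C\exp(CE).$$

*Proof.* The lower bound follows from Theorem 4.1. If $\Delta\le\epsilon^5$, then $E=n\Delta/\epsilon^3$ and $\Delta\le(\epsilon/15)^3/1600$, so Theorem 4.2 applies. Otherwise $E=n\sqrt\eta$, and Theorem 4.5 applies with $R=2$. □

**Corollary 4.7.** *Let $\epsilon$ and $\Delta$ depend on $n$, with $n^{-A}\le\epsilon\le1/10$ for a fixed $A$ and all large $n$. Then $N(n,\Delta,\epsilon)$ is bounded by a polynomial in $n$ for all large $n$ if and only if*
$$\Delta=O\left(\max\left\{\frac{\epsilon^3\log n}n,\ \frac{\epsilon\log^2n}{n^2}\right\}\right). \tag{4.9}$$

*Proof.* Suppose (4.9) holds. Then for each large $n$ one of $n\Delta/\epsilon^3$ and $n\sqrt\eta$ is at most a fixed multiple of $\log n$. In the first case the hypothesis of Theorem 4.2 holds, and in the second case that of Theorem 4.5 holds. Either way the bound is polynomial.

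If (4.9) fails, then $E/\log n$ is unbounded. It remains unbounded when $\Delta$ is replaced by $\min\{\Delta,\epsilon\}$, and this replacement does not increase $N$. Theorem 4.1 then rules out a polynomial bound. □

## 5. Aligned frames and decaying noise

When the noise decays towards the minimizers, arbitrarily high accuracy is possible, and the cost should grow only polylogarithmically with $R/\epsilon$. This section achieves that with explicit frames of $O(n^2)$ points. The outer loop is the method of inscribed ellipsoids [18]. In the spirit of [14], the frames are built from the constraints closest to the current point.

Let $L\subset\Omega$ be a convex body, and choose coordinates in which its inscribed ellipsoid of largest volume is $B$. John's theorem [8, 2] gives at most $n(n+3)/2$ unit vectors $u_i$, and weights $\gamma_i>0$, such that
$$\langle u_i,y\rangle\le1\quad\forall y\in L,\qquad\sum\gamma_iu_i=0,\qquad\sum\gamma_iu_iu_i^T=I. \tag{5.1}$$
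When $L$ is a polytope, the $u_i$ are normals of constraints touching the ellipsoid. Taking traces gives $\sum\gamma_i=n$. A well-known consequence is that each $y\in L$ is the convex combination
$$y=\sum_i\frac{\gamma_i(1-\langle u_i,y\rangle)}n\,(-nu_i). \tag{5.2}$$
We need the volume reduction of [18] for a cut which misses the center.

**Lemma 5.1.** *Let $v$ be a unit vector. Every ellipsoid in $L\cap\{y:\langle v,y\rangle\le1/2\}$ has volume at most $e^{-1/60}\operatorname{vol}B$.*

*Proof.* Write the ellipsoid as $p+(I+D)B$, with $I+D$ symmetric and positive definite. Let $d$ be the Frobenius norm of $D$. Since $p+(I+D)u_i\in L$,
$$\langle u_i,p\rangle+\langle u_i,Du_i\rangle\le0.$$
Summing with weights $\gamma_i$ gives $\operatorname{tr}D\le0$. Summing with the nonnegative weights $\gamma_i(1-\langle u_i,v\rangle)$, and using the Cauchy–Schwarz inequality with (5.1), gives
$$\operatorname{tr}D\le\langle v,p\rangle+\sum\gamma_i\langle u_i,v\rangle\langle u_i,Du_i\rangle\le\langle v,p\rangle+d.$$
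The point $p+(I+D)v$ satisfies the cut, so $\langle v,p\rangle\le d-1/2$. Thus $\operatorname{tr}D\le2d-1/2$.

If $d\le1/5$, then $\log\det(I+D)\le\operatorname{tr}D\le-1/10$. Otherwise apply the inequality $\log(1+s)\le s-s^2/(2+2|s|)$ to the eigenvalues of $D$. This gives
$$\log\det(I+D)\le-\frac{d^2}{2+2d}\le-\frac1{60}.\qquad\square$$

The specialized template is as follows, with $\tau=1/(16n^2)$.

**Algorithm A.**

1. Set $L=\Omega$.
2. Choose coordinates and vectors $u_i$ as in (5.1). Set $x=z=0$ and evaluate $f(z)$.
3. Choose a unit vector $v$ with $x=\|x\|v$, and let $\Pi=I-vv^T$. Evaluate $f$ on
$$\Phi=\{x+\tau(x-p):\ p=-n\Pi u_i+\beta v\ \text{ for some $i$ and some }\beta\in\{1/2,n\}\}.$$
4. If some $u\in\Phi$ has $f(u)>f(x)+\frac\tau4\big(f(x)-f(z)+\epsilon\big)$, set $x=u$ and go to step 3.
5. Replace $L$ by $L\cap\{y:\langle v,y\rangle\le1/2\}$. If $K=\lfloor60n\log(R/\epsilon)\rfloor+1$ rounds are complete, return the starting point with the least value of $f$. Otherwise go to step 2.

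**Theorem 5.2.** *Let Assumption 3.1 hold, and let*
$$|f-g|\le\frac{g-g^*+\epsilon}{160n^2}\qquad\text{on }\Omega.$$
*Then Algorithm A evaluates $f$ only in $\Omega$, makes $O(n^5\log^2(3R/\epsilon))$ evaluations, and returns a $5\epsilon$-minimizer.*

*Proof.* Let $\|x\|\le1/4$. Each $p$ in step 3 satisfies $\|x-p\|^2\le2n^2$ and $\langle x,x-p\rangle\le-\|x\|/4$. Hence
$$\|x+\tau(x-p)\|^2\le\|x\|^2-\tau\|x\|/2+\tau/8.$$
The right side is convex in $\|x\|$, and it is at most $1/16$ at both $0$ and $1/4$. So all frames of the round lie in $\frac14B\subset\Omega$.

The quantity $f(x)-f(z)+\epsilon$ starts at $\epsilon$, never exceeds $3R$, and grows by a factor of at least $1+\tau/4$ at each move. A round therefore uses $O(n^2\log(3R/\epsilon))$ frames, each with at most $n(n+3)$ points. This gives the evaluation count.

Put $G=g-g^*+\epsilon$ and $F=f-g^*+\epsilon$. Then $|F-G|\le\eta G$, where now $\eta=\tau/10$. In particular,
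$$F(y)\le F(y')\quad\text{implies}\quad G(y)\le\tfrac65G(y'). \tag{5.3}$$
Consider a round with $G(z)>5\epsilon$. Then $F(z)\ge\epsilon$, so $F(u)\le(1+\tau/4)F(x)$ on the final frame. It follows that
$$G(u)\le\frac{(1+\tau/4)(1+\eta)}{1-\eta}\,G(x)\le(1+\tau/2)\,G(x)\qquad\forall u\in\Phi.$$
Let $y\in L$ satisfy $\langle v,y\rangle\ge1/2$. By (5.2), $\langle v,y\rangle\le n$ and $\Pi y\in\operatorname{conv}\{-n\Pi u_i\}$. So $y$ lies in the convex hull of the points $p$, and hence in the $\tau$-shadow. Since $F(x)\ge F(z)$, Lemma 2.1 and (5.3) give
$$G(y)\ge\tfrac12G(x)\ge\tfrac5{12}G(z)>2\epsilon.$$
Thus such a round removes no $\epsilon$-minimizer from $L$.

Suppose all $K$ rounds were of this kind. By (3.1), the final $L$ would contain $x^*+(\epsilon/R)(\Omega-x^*)$. Its largest inscribed ellipsoid would then have at least $(\epsilon/R)^n$ times the volume of that of $\Omega$. Lemma 5.1 bounds this ratio by $e^{-K/60}<(\epsilon/R)^n$, a contradiction. So some starting point has $G(z)\le5\epsilon$. By (5.3) the output has $G\le6\epsilon$, as required. □

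**Corollary 5.3.** *Let $\Omega=B$, let $g$ be 1-Lipschitz, and let $|f-g|\le\eta(g-g^*)$ with $0<\eta\le1$.*

(a) *If $\eta\le1/(160n^2)$, then for every $\epsilon\le1$ a deterministic method finds an $\epsilon$-minimizer with $O(n^5\log^2(2/\epsilon))$ evaluations.*

(b) *For $\epsilon=\eta^{1/4}/10$, every deterministic method needs at least $\exp(2^{-14}n\sqrt\eta)-2$ evaluations in the worst case. This is superpolynomial in $n/\epsilon$ if $\eta n^2/\log^2n\to\infty$.*

*Proof.* For (a), apply Theorem 5.2 with $R=2$ and accuracy $\epsilon/5$. For (b), apply Theorem 4.1 with $\Delta=\eta\epsilon$, which gives $E=n\sqrt\eta$. □

## 6. Concluding remarks

For Lipschitz convex functions on a ball and accuracies $n^{-O(1)}\le\epsilon\le1/10$, the noise which a deterministic method can step over at polynomial cost has been found up to a constant factor. The lower bound applies to implicit filtering and to every deterministic instance of the templates in [14], whatever additional search steps are used. The upper bounds show that frames attain this limit, provided the inner loop seeks ascent. Beyond the limit, randomization is necessary for polynomial cost.

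Three questions remain. First, when $\Delta>\max\{\epsilon/(1000n),\epsilon^5\}$, Theorem 4.1 still holds for $\Delta\le\epsilon\le1/10$, but no matching upper bound is proved here. The obstacle is the condition $\tau=O(1/n)$, which keeps the measures in Lemma 4.4 positive. Second, Corollary 5.3 leaves a gap of order $\log^2n$ for decaying noise. Third, only evaluations have been counted. On a linearly constrained problem, Algorithm A needs one inscribed ellipsoid and its contact points per round, and otherwise only elementary operations. By contrast, the method of section 4.3 stores exponentially many candidates. It would be useful to know whether the last logarithmic factors in (4.9) can be reached in polynomial time.
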